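\documentclass[a4paper,runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[capitalise]{cleveref}

\newcommand{\close}[1]{#1{\downarrow}}
\newcommand{\maxac}[1]{\lceil #1\rceil}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\score}{\mathrm{score}}

\title{Membership in Downsets of Natural Vectors: Sublinear Time with a
Sublinear Index in Logarithmic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Membership in Downsets with a Sublinear Index}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A finite downset of $\Nat^k$ is usually stored as the antichain of its $m$
maximal vectors. Cadilhac, Fl\"ugel, P\'erez, and Rao showed that a $k$-d tree
decides membership in the downset in time $O(\min(km,k^2m^{1-1/k}))$, which is no
better than a scan when $k\ge\log m$. We replace $1/k$ in this bound by
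$\alpha=\Omega(1/(c\log c))$, where $c=\max(2,k/\log m)$, and we replace the tree
by an index of $O(m^{1-\alpha})$ words kept next to a reordered list of the
vectors. The structure is deterministic, and its bounds hold in the worst case on
a RAM with unit-cost comparisons. It is built in time $O(km+m^{1+\eps})$ for any
fixed $\eps>0$, on which the constant in $\alpha$ depends. For $k=O(\log m)$, the
query time and the index are thus both polynomially smaller than $m$. Chan
obtained an exponent of the same order using randomization and $m^{1+\eps}$
space. We also intersect two downsets with $n$ maximal vectors each in time
$O(kn^3)$. Under the Strong Exponential Time Hypothesis, the exponent $3$ is
optimal among bounds polynomial in $k$.

\keywords{Antichain algorithms \and Data structures \and Dominance queries}
\end{abstract}

\section{Introduction}
Several algorithms in verification and synthesis compute fixed points over
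downward-closed sets of natural vectors, and keep only the maximal vectors of each
set~\cite{FJR}. Their basic query is \emph{membership}: given a vector, is it
below one of the $m$ stored ones? The dimension $k$ is typically the number of
states of an automaton, so it cannot be treated as a constant.

Cadilhac, Fl\"ugel, P\'erez, and Rao~\cite{CFPR} compared lists, sharing trees,
and $k$-d trees with $k$ as part of the input. All three take $O(km)$ space. The
best of their membership bounds is that of the $k$-d tree
\cite[Theorem~3]{CFPR}, namely
\begin{equation}\label{eq:old}
  O(\min(km,\,k^2m^{1-1/k})).
\end{equation}
The second term wins only if $m>2^{k\log k}$. Even the bound $O(km^{1-1/k})$,
which they mention without proof, would save just a constant factor over a scan at
$k=\log m$.

Logarithmic dimension can be handled with more space. For $k=c\log m$,
Chan~\cite{Chan} gave a randomized, lopsided $k$-d tree with secondary structures.
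It has expected query time $m^{1-1/O(c\log c)}$ and needs $O(m^{1+\eps})$ space and
construction time. Gajulapalli, Golovnev, King, and Saraogi~\cite{GGKS} reached
these bounds deterministically for Boolean vectors, while their structure for
exact range searching remains randomized. Andoni, Jiang, and Weinstein~\cite{AJW}
answer Boolean partial-match queries with $c\log m$ wildcards in expected time
$m^{1-1/O(c\log^2c)}$ and space $O(m^{1.1})$. Each of these space bounds exceeds
the size of the antichain by a polynomial factor. We know of no earlier structure
of size $O(km)$ with worst-case query time $m^{1-\Omega(1)}$ for every
constant~$c$.

\paragraph{Our contributions.}
We show that the polynomial space overhead and the randomization can both be
removed. Fix $\eps>0$ and let $c=\max(2,k/\log m)$. \Cref{thm:main} gives a
deterministic structure with worst-case query time
\[
  O(\min(km,\,k^2m^{1-\alpha})),\qquad \alpha=\frac{\delta}{c\log c},
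\]
where $\delta>0$ depends only on $\eps$. It consists of the vectors in a suitable
order and $O(m^{1-\alpha})$ further words, and it is built in time
$O(km+m^{1+\eps})$. It also counts the stored vectors above the query.

Compared with~\eqref{eq:old}, the saving in the exponent no longer decays with $k$
while $k=O(\log m)$. The antichain size from which lists are beaten drops from
$2^{k\log k}$ to $2^{O(\sqrt k\log k)}$. Compared with Chan's structure, the
exponent has the same order, and the gains are space and determinism. The price,
relative to a plain $k$-d tree, is a construction time of $m^{1+\eps}$ in place of
$m\log m$.

We then derive bounds for union and intersection. For antichains of sizes
$m\le n$, intersection takes time $O(kmn^2)$ in every dimension, where the bounds
of~\cite{CFPR} are $O(km^2n^2)$ once $k\ge\log n$. For $m=n$ we prove a matching
conditional lower bound on the exponent of $n$.

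\section{Preliminaries}
Logarithms are binary and $[k]=\{1,\dots,k\}$. Vectors of $\Nat^k$ are compared
componentwise, and $\vec u\sqcap\vec v$ is their componentwise minimum. For a
finite $V\subset\Nat^k$, we write $\close V$ for the set of vectors below some
element of $V$, and $\maxac V$ for the set of maximal elements of $V$. The set $V$
is a \emph{downset} if $V=\close V$ and an \emph{antichain} if $V=\maxac V$. The
\emph{membership problem} asks whether a query $\vec u$ lies in $\close A$, for a
stored antichain $A$.

\begin{definition}[Deficit]
Given a query $\vec u$, the \emph{deficit} of a vector $\vec v$ is the set
$D(\vec v)=\{i\in[k]\mid v_i<u_i\}$.
\end{definition}

\noindent
We will count the vectors of $A$ with empty deficit. This number is positive
exactly when $\vec u\in\close A$.

To \emph{halve} a set $P$ of at least two vectors \emph{along} component $i$, sort
it by that component, breaking ties by the lexicographic order of the vectors. The
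first $\lceil|P|/2\rceil$ vectors form the lower half and the others the upper
half. The last vector $\vec\mu$ of the lower half is the \emph{pivot}. Thus
$v_i\le\mu_i$ in the lower half and $v_i\ge\mu_i$ in the upper half. Given the
pivot, the half containing a vector of $P$ is found in time $O(k)$.

\paragraph{Algorithm analysis.}
As in~\cite{CFPR}, we use a random-access machine on which components are compared
in constant time. A component occupies one cell. All other data are words of
$O(\log(km))$ bits, with constant-time arithmetic. An \emph{index} is whatever is
stored in addition to the list of vectors. It refers to vectors, pivots included,
by their positions in the list.

\paragraph{Probabilistic tools.}
Probability appears only in the analysis. By Hoeffding's inequality, $4t$ fair
coins show at most $t$ heads with probability at most $e^{-t/2}$. Let $X$ be a sum
of independent $0/1$ variables. The Chernoff bounds give
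\begin{equation}\label{eq:chernoff}
 \Pr[X\le a]\le e^{-a}\ \text{ if }\mathbb EX=4a,\qquad
 \Pr[X>8a]\le e^{-a}\ \text{ if }\mathbb EX\le4a.
\end{equation}
We also need small-bias sample spaces.

\begin{lemma}[\cite{AGHP,NN}]\label{lem:bias}
Given $s\ge1$ and $0<\eta<1$, one can construct deterministically, in time
$(s/\eta)^{O(1)}$, a multiset of $(s/\eta)^{O(1)}$ strings in $\{0,1\}^s$ with the
following property. For every event that depends on $t$ of the bits, its
probabilities for a uniform element of the multiset and for a uniform string
differ by at most $2^{t/2}\eta$.
\end{lemma}

\section{List-based algorithms with a small index}\label{sec:lists}
Our structure needs to read one list in many different orders, and it cannot
afford to store them. This section shows how to do so, and then handles queries
that involve few components.

\subsection{Growing an index for a second order}
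The next lemma is an instance of the time--space trade-off for function inversion
of Hellman~\cite{Hellman} and of Fiat and Naor~\cite{FN}. As in rainbow
tables~\cite{Oechslin}, each step uses a new map. Inversion has been applied to
searching in implicit sets~\cite{ACDI,DGYZ} and to shrinking nearest-neighbor
structures~\cite{McCauley}. We include a proof because we need a deterministic
construction.

\begin{lemma}\label{lem:select}
Consider a list of $\ell$ items, a total order on them, and an integer $T\ge2$.
There is an index of $O(\ell/T)$ words from which the item of any given rank is
found with $(T\log 2\ell)^{O(1)}$ comparisons and other operations. It is built
deterministically with $\ell^{O(1)}$ such operations.
\end{lemma}
\begin{proof}
If $\ell<4T^6$, store nothing and sort the positions at query time. Otherwise,
number positions and ranks from $0$, and store the positions of the items of ranks
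$0,T,2T,\dots$ For a position $x$, binary search then evaluates
$f(x)=\lfloor\mathrm{rank}(x)/T\rfloor$. Take a prime $p$ with $\ell\le p\le2\ell$
and put $f(x)=x$ for $\ell\le x<p$. Every fiber of
$f\colon\mathbb Z_p\to\mathbb Z_p$ has at most $T$ elements. It suffices to list a
given fiber, since it can then be sorted.

\emph{Construction.} Let $S=\lfloor p/(4T^4)\rfloor\ge T^2$. We maintain a set $X$
of unvisited elements, initially $\mathbb Z_p$, and work in rounds. A round starts
$S$ \emph{chains} in the states $0,\dots,S-1$ and lasts $T^2$ steps. In each step
we choose an affine bijection $g$ of $\mathbb Z_p$. Every running chain, in state
$y$ say, \emph{visits} $g(y)$ and moves to the state $f(g(y))$. Chains that arrive
at a common state in this step are all stopped, so running chains always have
distinct states. The remaining chains stop at the end of the round. As soon as a
step leaves $|X|\le p/T$, we stop all chains and finish.

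Suppose that $s\le S$ chains are running before a step. Let $Z$ be the number of
elements of $X$ that the step visits, and $Y$ the number of chains that collide. A
uniform affine bijection maps two distinct states to a uniform pair of distinct
elements. Hence
\[
  \mathbb EZ=\frac{s|X|}{p}\ge\frac sT,\qquad
  \mathbb EY\le s(s-1)\frac{T-1}{p-1}\le\frac{s}{4T^3}.
\]
By trying all affine bijections we find one with $Z-2T^2Y\ge s/(2T)$, and this is
the $g$ we choose. It satisfies $Z\ge s/(2T)$ and, as $Z\le S$, also
$Y\le S/(2T^2)$. So at least $S/2$ chains run in every step, and a full round
visits at least $ST/4$ new elements. There are thus at most $1+4p/(ST)=O(T^3)$
rounds.

For each round we store its maps. We also store a sorted table with the last step,
last state, and first state of each of its chains. This takes $O(S)$ words per
round. Finally, we store $X$ sorted by the value of $f$. The total is
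$O(S+p/T)=O(\ell/T)$ words, and the construction is polynomial in $\ell$.

\emph{Listing $f^{-1}(y)$.} The elements in $X$ are found by binary search. For the
others, try every round and every step $t$ of it. Assume that a chain is in state
$y$ after step $t$, and compute its later states with the stored maps. For each
pair of a step and a state so obtained, including $(t,y)$, look up the chains that
stopped there. Replay each of them from its first state and collect the visited
elements $x$ with $f(x)=y$, discarding repetitions.

If some chain visited $x\in f^{-1}(y)$ in step $t$, then this simulation follows
it until it stops, so $x$ is found. Each lookup returns at most $T$ chains, since
in their last step they visited distinct elements of one fiber. The procedure
therefore makes $T^{O(1)}$ lookups and evaluations of $f$.\qed
\end{proof}

\subsection{Queries on few components}
We combine \cref{lem:select} with the recursion behind range trees~\cite{Bentley}.
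Only the upper levels of the trees are stored, and the leaves are recovered when
needed.

\begin{proposition}\label{pro:few}
Let $P$ be a list of $\ell\ge1$ distinct vectors of $\Nat^k$, let $1\le w\le k$ and
$T\ge2$ be integers, and put
$\Lambda=\sum_{j\le w}\binom{k+\lceil\log\ell\rceil}{j}$. One can build
deterministically, in time $(k\ell)^{O(1)}$, an index of $O(\ell/T)$ words that
supports the following query in time $(\Lambda T)^{O(1)}$: given $\vec u$ and
$J\subseteq[k]$ with $|J|\le w$, count the $\vec v\in P$ with
$J\subseteq D(\vec v)$.
\end{proposition}
\begin{proof}
Let $L=\Lambda^2T$ and note that $\Lambda\ge k+\log\ell$. If $\ell\le L$, store
nothing and scan $P$. Otherwise let $h=\lfloor\log(\ell/L)\rfloor$.

A \emph{type} is a nondecreasing sequence of at most $h$ components, of which at
most $w$ are distinct. A type of given length is determined by its set of values
and by the places where they first occur. So there are at most $\Lambda^2$ types of
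each length. A \emph{node} is a word $x=(i_1,\beta_1)\cdots(i_t,\beta_t)$, where
$(i_1,\dots,i_t)$ is a type and the $\beta_j$ are bits. We attach a set $P_x$ to
each node. The empty word gets $P$, and $P_{x(i,0)}$ and $P_{x(i,1)}$ are the lower
and upper halves of $P_x$ along $i$. We store the tree of all nodes, with the pivots
and the sizes $|P_x|$. It has at most $2\Lambda^22^h\le2\ell/T$ nodes.

For each type of length $h$, its $2^h$ nodes partition $P$ into sets of size at
most $2L$. The pivots locate the set of any vector of $P$ in time
$\Lambda^{O(1)}$. Order $P$ by these sets, and within a set by position. Apply
\cref{lem:select} to this order with parameter $L$, and record at each of the $2^h$
nodes its interval of ranks. Over all types this takes
$O(\Lambda^2\ell/L)=O(\ell/T)$ words. Any $P_x$ with $|x|=h$ can now be listed in
time $(\Lambda T)^{O(1)}$.

Let $F(x,J)$ be the number of $\vec v\in P_x$ with $J\subseteq D(\vec v)$. If
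$J=\emptyset$, this is $|P_x|$. If $|x|=h$, we list $P_x$ and count. Otherwise let
$i=\min J$ and let $\vec\mu$ be the pivot of $P_x$ along $i$. Then
\[
F(x,J)=\begin{cases}
F(x(i,0),J\setminus\{i\})+F(x(i,1),J)&\text{if }\mu_i<u_i,\\
F(x(i,0),J)&\text{otherwise.}
\end{cases}
\]
Started at the empty word, this recursion uses the elements of $J$ in
nondecreasing order, so it meets only nodes. Each call makes at most one call that
keeps its set and at most one that shrinks it. A call is therefore determined by
its depth and by the at most $w$ depths at which the set shrank. Hence there are at
most $(h+1)\Lambda$ calls.\qed
\end{proof}

\section{Window-tree-based antichain algorithms}
If every deficit had at most $w$ elements, inclusion--exclusion would reduce our
counting problem to the queries of \cref{pro:few}. The vectors with larger
deficits have to be discarded or listed. To do this, we divide the components into
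short \emph{windows}. A tree for the first window discards almost all vectors with
a large deficit. A surviving one has many deficient components in some window, and
a tree for that window finds it. The point is that these trees expose only few
vectors in total.

Reducing to queries on few components, and treating the two sides of a cut
differently, are both ideas of Chan~\cite{Chan}. Sampling components to detect a
large deficit also occurs in~\cite{AJW}. Comparing two windows is a form of the
double sampling used for $\eps$-nets~\cite{HW}.

\subsection{Growing window trees}
A window tree is a balanced $k$-d tree that moves on to the next component only
after a right turn.

\begin{definition}[Window tree]
Let $W=(i_1,\dots,i_r)$ consist of distinct components, and let $P$ be a set of
vectors whose size is a positive multiple of $2^{4r}$. The \emph{window tree} of
$P$ for $W$ is a complete binary tree of depth $4r$ whose root holds $P$. An inner
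node reached with exactly $j<r$ right turns has \emph{label} $i_{j+1}$ and halves
its set along that component. All other inner nodes are unlabeled and halve their
sets along component $1$. Lower halves go left and upper halves go right. Only the
pivots are stored.
\end{definition}

Fix a query $\vec u$. A node with label $i$ and pivot $\vec\mu$ is \emph{critical}
if $\mu_i<u_i$. A leaf is \emph{dead} if its path turns left at a critical node,
and \emph{live} otherwise. If the path has at least $r$ right turns, the
\emph{score} of the leaf is the number of distinct labels of critical nodes on the
path. Otherwise the score is $\infty$. All of this can be computed from $\vec u$
and the pivots.

\begin{lemma}\label{lem:window}
Let $\vec v$ be uniform in $P$, let $\lambda$ be its leaf, and let $t\ge1$ be an
integer.
\begin{enumerate}
\item[(i)] We always have $|D(\vec v)\cap W|\le\score(\lambda)$. If $\lambda$ is
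dead, then $D(\vec v)\ne\emptyset$.
\item[(ii)] $\Pr[\lambda\text{ is live and }|D(\vec v)\cap W|>t]\le2^{-t}+e^{-r/2}$.
\item[(iii)] $\Pr[\score(\lambda)>4t\text{ and }|D(\vec v)\cap W|\le t]\le
e^{-t/2}+e^{-r/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that the score is finite and $i\in D(\vec v)\cap W$. The path turns right
at some node labeled $i$. There $\mu_i\le v_i<u_i$, so the node is critical. On the
other hand, a left turn at a critical node labeled $i$ gives $v_i\le\mu_i<u_i$,
that is, $i\in D(\vec v)$. This proves (i).

All splits are exact, so the $4r$ turns of the path are independent fair coins. In
particular, the score is infinite with probability at most $e^{-r/2}$. Call a
critical node \emph{fresh} if no critical proper ancestor has the same label. A
finite score is the number of fresh nodes on the path. Whether a node is fresh is
determined before the turn at that node is made. Hence the successive turns at
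fresh nodes, continued with extra fair coins after the path ends, form a sequence
of independent fair coins.

Assume that the score is finite. In the event of (ii), part (i) gives more than $t$
fresh nodes, and the path turns right at all of them. The first $t$ coins all show
``right'' with probability $2^{-t}$. In the event of (iii), there are more than $4t$
fresh nodes. Their labels are distinct, so the path turns left at no more than
$|D(\vec v)\cap W|\le t$ of them. The first $4t$ coins show ``left'' at most $t$
times with probability at most $e^{-t/2}$.\qed
\end{proof}

\subsection{Growing a forest of window trees}\label{sec:forest}
We first treat one \emph{block} $P$ of $N$ distinct vectors. Let $C_0\ge2$ be an
absolute integer constant, to be fixed below. Let $b\ge C_0$ be a power of two and
$r\ge32b\log b$ an integer, and assume that
\begin{equation}\label{eq:par}
 k=br,\qquad N=2^{C_0r},\qquad
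 a=\Bigl\lfloor\frac{r}{32b\log b}\Bigr\rfloor,\qquad w=32ab.
\end{equation}
Then $a\ge1$, $w\le r/\log b$, and $\log N\le k\le r^2$. The constants hidden in
the expressions $2^{O(r)}$ below do not depend on $C_0$.

\subsubsection{Windows.}
Identify the components with $\mathbb Z_b\times[r]$. A \emph{seed}
$\sigma\in\mathbb Z_b^r$ partitions them into the windows
\[
  W^\sigma_j=\{(\sigma_i+j,\,i)\mid i\in[r]\},\qquad j\in\mathbb Z_b,
\]
each ordered by $i$. View seeds as strings of $r\log b$ bits, and let $\Sigma$ be
the multiset of \cref{lem:bias} for $\eta=2^{-r}$. Its size is $H=2^{O(r)}$.
Repeated elements of $\Sigma$ count as different seeds.

\begin{lemma}\label{lem:seed}
Let $D$ be a set of components and $j\in\mathbb Z_b$. For $\sigma$ uniform in
$\Sigma$,
\[
 \Pr\bigl[\,|D\cap W_0^\sigma|\le a\text{ and }|D\cap W_j^\sigma|>8a\,\bigr]\le2e^{-a}.
\]
\end{lemma}
\begin{proof}
First let $\sigma$ be uniform in $\mathbb Z_b^r$. The size of the intersection of a
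set $D'$ with any one window is then a sum of independent $0/1$ variables, with
mean $|D'|/b$. If $|D|\ge4ab$, fix $D'\subseteq D$ of size $4ab$ and consider the
event $|D'\cap W_0^\sigma|\le a$. Otherwise consider the event
$|D\cap W_j^\sigma|>8a$. In both cases the event considered contains that of the
lemma, and by~\eqref{eq:chernoff} it has probability at most $e^{-a}$. It depends on
at most $4ab\log b\le r/8$ bits of $\sigma$. Passing to $\Sigma$ thus adds at most
$2^{r/16-r}\le e^{-a}$.\qed
\end{proof}

\subsubsection{Trees.}
For each $\sigma\in\Sigma$, grow the window tree of $P$ for $W_0^\sigma$. Its leaves
are the \emph{base leaves} of $\sigma$. For each base leaf and each
$j\in\mathbb Z_b$, including $j=0$, grow the window tree of the leaf's set for
$W_j^\sigma$. The leaves of these trees are the \emph{$j$-cells} of $\sigma$. Every
cell contains exactly $M=N/2^{8r}$ vectors, and every vector lies in one $j$-cell
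for each $\sigma$ and $j$. The whole forest has $2^{O(r)}$ nodes.

A cell is \emph{exposed} by $\vec u$ if its base leaf is live and its score, in its
own window tree, exceeds $32a$.

\begin{lemma}\label{lem:exposed}
Every query exposes at most $6b\,2^{-a}NH/M$ cells.
\end{lemma}
\begin{proof}
Fix $j$, and pick $\vec v\in P$ and $\sigma\in\Sigma$ uniformly and independently.
If the $j$-cell of $\sigma$ containing $\vec v$ is exposed, then one of three events
occurs.
\begin{enumerate}
\item The base leaf is live and $|D(\vec v)\cap W_0^\sigma|>a$. For each $\sigma$,
this has probability at most $2^{-a}+e^{-r/2}$ by \cref{lem:window}(ii).
\item We have $|D(\vec v)\cap W_0^\sigma|\le a$ and $|D(\vec v)\cap W_j^\sigma|>8a$.
For each $\vec v$, this has probability at most $2e^{-a}$ by \cref{lem:seed}.
\item We have $|D(\vec v)\cap W_j^\sigma|\le8a$ and the cell has score above $32a$.
Given $\sigma$ and the base leaf, this has probability at most $e^{-4a}+e^{-r/2}$ by
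\cref{lem:window}(iii).
\end{enumerate}
Since $r\ge2a$, the sum is at most $6\cdot2^{-a}$. The cell picked is uniform among
the $NH/M$ $j$-cells of all seeds. Summing over $j$ gives the claim.\qed
\end{proof}

\subsubsection{Buckets.}
\Cref{lem:exposed} is an average over the seeds. To use it without randomness, we
assign each vector to at most one seed, so that no cell receives much more than its
share. Take $C_0$ large enough that $M\ge H$, and let
\[
  \kappa=\lceil2^{a/2}M/H\rceil\le2\cdot2^{a/2}M/H.
\]
The \emph{residents} of a cell of $\sigma$ are its vectors that have been assigned to
$\sigma$. The cell is \emph{full} if it has $\kappa$ residents. Process the vectors
one at a time, and assign each to the first seed for which none of its $b$ cells is
full. If there is no such seed, the vector is \emph{left over}. The \emph{bucket} of
a base leaf of $\sigma$ consists of its vectors assigned to $\sigma$. The buckets and
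the set of leftover vectors partition $P$.

\begin{lemma}\label{lem:residents}
At most $bN2^{-a/2}$ vectors are left over. For every query, the numbers of residents
of the exposed cells sum to at most $12bN2^{-a/2}$.
\end{lemma}
\begin{proof}
An assigned vector resides in $b$ cells, so at most $bN/\kappa$ cells become full.
Each of them contains $M$ vectors. A leftover vector lies in a full cell of each of
the $H$ seeds. Hence at most $bNM/(\kappa H)\le bN2^{-a/2}$ vectors are left over.
For the second claim, multiply the bound of \cref{lem:exposed} by $\kappa$.\qed
\end{proof}

\subsection{The membership problem}
We keep the setting of \cref{sec:forest} and define
\[
 \varphi(t)=\sum_{j=0}^{w}(-1)^j\binom tj .
\]
Then $\varphi(0)=1$ and $\varphi(t)=0$ for $1\le t\le w$. For any set $Q$ of vectors,
exchanging the two summations gives
\begin{equation}\label{eq:ie}
 \sum_{J\subseteq[k],\ |J|\le w}(-1)^{|J|}\,
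 \bigl|\{\vec v\in Q\mid J\subseteq D(\vec v)\}\bigr|
 =\sum_{\vec v\in Q}\varphi(|D(\vec v)|).
\end{equation}
The right-hand side is the number of vectors with empty deficit, plus an error
caused by the deficits larger than $w$. \Cref{alg:count} removes this error.

\begin{algorithm}
\caption{CountInBlock($\vec u$)}\label{alg:count}
\begin{algorithmic}[1]
\State $s\gets$ the number of leftover vectors $\vec v$ with $\vec u\le\vec v$
\ForAll{live base leaves $\lambda$ with a nonempty bucket $Q$}
  \State add the left-hand side of~\eqref{eq:ie} to $s$
  \State $E\gets$ the set of residents of the exposed cells below $\lambda$
  \ForAll{$\vec v\in E$ with $|D(\vec v)|>w$}
     \State $s\gets s-\varphi(|D(\vec v)|)$
  \EndFor
\EndFor
\State Return $s$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{pro:block}
There are absolute constants $C_0\ge2$ and $d\ge1$ with the following property.
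Assume~\eqref{eq:par}, and let $T$ be an integer with $2\le T\le2^r$. In deterministic
time $N^{O(1)}$, any block $P$ can be reordered and given an index of $O(N/T)$ words
with which $|\{\vec v\in P\mid\vec u\le\vec v\}|$ is computed, for every $\vec u$, in
time $O((kT)^dN2^{-a/2})$.
\end{proposition}
\begin{proof}
\emph{Correctness.} By \cref{lem:window}(i), the bucket of a dead base leaf has no
vector above $\vec u$. Consider a live base leaf of a seed $\sigma$, with bucket $Q$.
The set $E$ is contained in $Q$. If $\vec v\in Q\setminus E$, then each of its $b$
cells of $\sigma$ has score at most $32a$. The windows of $\sigma$ cover all
components, so \cref{lem:window}(i) gives $|D(\vec v)|\le32ab=w$. The algorithm
therefore subtracts from~\eqref{eq:ie} exactly the terms with $|D(\vec v)|>w$. What
remains is the number of $\vec v\in Q$ with empty deficit.

\emph{The index.} Reorder $P$ so that each bucket is contiguous, and so are the
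leftover vectors. Store the forest and the boundaries of the buckets. Give each
nonempty bucket $Q$ the index of \cref{pro:few} with parameters $w$ and $T$. Next, for
each $j\in\mathbb Z_b$, consider the order of $Q$ by $j$-cell and then by position.
Two vectors are compared in this order in time $O(rk)$, by descending the window
tree. Store the index of \cref{lem:select} for this order with parameter $bT$, and
record at each $j$-cell the interval of ranks of its residents.

These indexes take $O(|Q|/T)$ words per bucket. The total is $O(N/T)+2^{O(r)}$ words,
and the construction takes time polynomial in $N$.

\emph{Query time.} Finding the live base leaves and the exposed cells takes time
$2^{O(r)}$. As $\log N\le k$ and $w\le r/\log b$, the number $\Lambda$ of
\cref{pro:few} satisfies
\[
 \Lambda\le\sum_{j\le r/\log b}\binom{2br}{j}\le(2eb\log b)^{r/\log b}=2^{O(r)}.
\]
There are $2^{O(r)}$ buckets, and~\eqref{eq:ie} has at most $\Lambda$ terms on the
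left. Each term costs $(\Lambda T)^{O(1)}=2^{O(r)}$. So all evaluations
of~\eqref{eq:ie} take time $2^{O(r)}$ together. The integers involved have absolute
value at most $N2^{O(r)}$ and fit in $O(1)$ words.

Retrieving one resident by its rank takes time $(kT)^{O(1)}$. The same bound per
vector covers removing repetitions by sorting positions, computing the deficit, and
evaluating $\varphi$. By \cref{lem:residents}, the residents of exposed cells and the
leftover vectors cost $(kT)^{O(1)}N2^{-a/2}$ in all.

Finally, fix $C_0$ so large that $M\ge H$ and that the terms $2^{O(r)}$ in the space
and in the query time are at most $\sqrt N=2^{C_0r/2}$. They are then absorbed, since
$\sqrt N\le N/2^r$ and both $T$ and $2^{a/2}$ are at most $2^r$.\qed
\end{proof}

Cutting an arbitrary list into small blocks gives the main result.

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is $\delta\in(0,1/2]$ such that the following holds. Let
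$A\subset\Nat^k$ have $m\ge2$ vectors, and put $c=\max(2,k/\log m)$ and
$\alpha=\delta/(c\log c)$. In deterministic time $O(km+m^{1+\eps})$, the list of
vectors of $A$ can be reordered and given an index of $O(m^{1-\alpha})$ words. With
it, for every $\vec u\in\Nat^k$, one counts the $\vec v\in A$ with $\vec u\le\vec v$,
and so decides whether $\vec u\in\close A$, in deterministic time
\[
  O(\min(km,\,k^2m^{1-\alpha})).
\]
The implied constants depend only on $\eps$.
\end{theorem}
\begin{proof}
Let $r=\lfloor\gamma\log m\rfloor$ and $N=2^{C_0r}$. Here $\gamma>0$ depends only on
$\eps$ and is so small that $N\le\sqrt m$ and that the construction time $N^{O(1)}$ of
\cref{pro:block} is $O(m^\eps)$. A plain list meets all the bounds when $m$ is
bounded, so we may assume $r\ge1$, and hence $r=\Theta(\log m)$.

Let $b$ be the least power of two that is at least $\max(C_0,k/r)$, and let $K=br$.
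Then $b=O(c)$ and $k\le K=O(k+\log m)$. We regard all vectors as having dimension
$K$, with additional zero components that are not stored. Put
\[
 a=\Bigl\lfloor\frac r{32b\log b}\Bigr\rfloor,\qquad T=\lfloor2^{a/(8d)}\rfloor .
\]
Since $b\log b=O(c\log c)$, there is $\delta\in(0,1/2]$, depending only on $\eps$, for
which $T\ge m^\alpha/4$.

Suppose that $T\ge K$. Then $2\le T\le2^r$ and $a\ge1$, so \cref{pro:block} applies in
dimension $K$. Cut $A$ into blocks of $N$ vectors and a remainder of fewer than $N$
vectors. The indexes of the blocks take $O(m/T)$ words and are built in time
$O(m^{1+\eps})$. A query adds the counts of the blocks and scans the remainder. As
$(KT)^d\le T^{2d}\le2^{a/4}$, each block costs $O(N2^{-a/4})=O(N/T)$. The total is
$O(m^{1-\alpha}+k\sqrt m)$. Because $\alpha\le1/4$, this is within both terms of the
minimum.

Suppose now that $T<K$, so that $m^\alpha=O(k+\log m)$. We then keep a plain list and
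answer in time $O(km)$. If $k\ge\log m$, we have $m^\alpha=O(k)$, and thus
$km=O(k^2m^{1-\alpha})$. If $k<\log m$, we have $c=2$ and $m^{\delta/2}=O(\log m)$, so
$m$ is bounded.\qed
\end{proof}

The proof only compares components, and it does not require $A$ to be an antichain.
By adding a copy of each component with the order reversed, one gets the same bounds
for counting the vectors in an axis-parallel box.

\subsection{The union operation}
Let $A,B\subset\Nat^k$ be antichains of sizes $2\le m\le n$, and fix $\eps\le1/2$. Write
$q(m)=\min(km,k^2m^{1-\alpha})$ for the query bound of \cref{thm:main}, and $q(n)$ for
the corresponding bound for $n$ vectors. Note that $q(n)\ge k\sqrt n$.

The antichain of the union consists of the vectors of either input that are not
strictly below a vector of the other~\cite{FJR}. Since both inputs are antichains,
\[
 \maxac{\close A\cup\close B}=(A\setminus\close B)\cup(B\setminus\close A)\cup(A\cap B).
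\]
The first two sets are found by membership queries and the third by sorting.

\begin{corollary}
The antichain $\maxac{\close A\cup\close B}$ can be computed deterministically in time
$O(n^{1+\eps}+kn\log n+m\,q(n)+n\,q(m))$.
\end{corollary}

\noindent
For $m=n$ this is $O(k^2n^{2-\alpha})$. When space is not a concern, Chan's offline
algorithm~\cite{Chan}, which uses fast matrix multiplication, has a better exponent
for such a batch of queries.

\subsection{The intersection operation}
Every maximal vector of $\close A\cap\close B$ is one of the at most $mn$ meets
$\vec v\sqcap\vec v'$ with $\vec v\in A$ and $\vec v'\in B$~\cite{FJR}. The algorithms
of~\cite{CFPR} test each meet against all the other meets. It is enough to test it
against $A$ and $B$, by the local criterion familiar from monotone Boolean functions.
A vector $\vec z$ of a downset is maximal if and only if none of the vectors
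$\vec z+\vec e_i$ is in the downset, where $\vec e_i$ is the $i$-th unit vector.
Indeed, any vector strictly above $\vec z$ is above one of these.

For a meet $\vec z$, let $I_A=\{i\mid\vec z+\vec e_i\in\close A\}$, and define $I_B$
likewise. Then $\vec z$ is maximal exactly when $I_A\cap I_B=\emptyset$. The two sets
are found with $2k$ membership queries. Alternatively, one pass over the two lists
finds them in time $O(kn)$, because $i\in I_A$ if and only if some $\vec v\in A$ has
$\vec z\le\vec v$ and $z_i<v_i$. Sorting removes repeated meets in time
$O(kmn\log n)$. This cost, and that of building the indexes if they are used, is
absorbed in the following bound.

\begin{theorem}\label{thm:inter}
The antichain $\maxac{\close A\cap\close B}$ can be computed deterministically in time
$O(kmn\min(n,\,q(m)+q(n)))$.
\end{theorem}

For fixed $k$, classical algorithms for maxima~\cite{KLP} are faster. When $k$ is part
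of the input, however, the cubic bound for $m=n$ is unlikely to improve by a
polynomial factor. In the problem 3-OV we are given vectors
$\vec x_i,\vec y_j,\vec z_l\in\{0,1\}^s$ for $i,j,l\in[n]$, and we ask whether
$\vec x_i\sqcap\vec y_j\sqcap\vec z_l=\vec0$ for some triple. The Strong Exponential
Time Hypothesis (SETH) implies that 3-OV has no algorithm with running time
$s^{O(1)}n^{3-\eta}$ for any $\eta>0$~\cite{Williams,VVW}.

\begin{proposition}
Assume SETH. For no $\eta>0$ can $\maxac{\close A\cap\close B}$ be computed in time
$k^{O(1)}n^{3-\eta}$ for all $k$ and all antichains $A,B\subset\Nat^k$ of size at most $n$.
\end{proposition}
\begin{proof}
Take an instance of 3-OV. Write $\langle i\rangle=(i,n-i)$, $\top=(n+1,n+1)$, and
$\bot=(0,0)$. In dimension $s+7$, define
\begin{align*}
 \vec a_i&=(\vec x_i,\langle i\rangle,\top,\top,0),\\
 \vec a'_l&=(\vec1-\vec z_l,\top,\top,\langle l\rangle,1),\\
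 \vec b_j&=(\vec y_j,\top,\langle j\rangle,\bot,1).
\end{align*}
Let $A$ consist of the $\vec a_i$ and the $\vec a'_l$, and $B$ of the $\vec b_j$. The
pairs $\langle i\rangle$ are pairwise incomparable, and the last two fields make
$\vec a_i$ and $\vec a'_l$ incomparable. So $A$ and $B$ are antichains of size at most
$2n$. Their meets are
\begin{align*}
 \vec a_i\sqcap\vec b_j&=(\vec x_i\sqcap\vec y_j,\langle i\rangle,\langle j\rangle,\bot,0),\\
 \vec a'_l\sqcap\vec b_{j'}&=((\vec1-\vec z_l)\sqcap\vec y_{j'},\top,\langle j'\rangle,\bot,1).
\end{align*}
The $n^2$ meets of the first kind are pairwise incomparable. One of them is below a
meet of the second kind, necessarily strictly, if and only if $j=j'$ and
$\vec x_i\sqcap\vec y_j\sqcap\vec z_l=\vec0$. Hence the instance is positive exactly
when fewer than $n^2$ vectors of the output end in $0$. This is checked in time
$O(kn^2)$.\qed
\end{proof}

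\subsection{Discussion}
The table compares membership structures in dimension $k=c\log m$, for a constant
$c\ge2$. Polylogarithmic factors are omitted, and $\alpha=\Omega(1/(c\log c))$ with a
constant that depends on the row and on $\eps$.

\begin{center}
\begin{tabular}{l|l|l|l|l}
\textbf{Structure}&\textbf{Index}&\textbf{Building}&\textbf{Query}&\textbf{Restriction}\\\hline
List&none&$m$&$m$&\\
$k$-d tree~\cite{CFPR}&$m$&$m$&$m$&\\
Chan~\cite{Chan}&$m^{1+\eps}$&$m^{1+\eps}$&$m^{1-\alpha}$&expected time\\
Gajulapalli et al.~\cite{GGKS}&$m^{1+\eps}$&$m^{1+\eps}$&$m^{1-\alpha}$&Boolean vectors\\
\Cref{thm:main}&$m^{1-\alpha}$&$m^{1+\eps}$&$m^{1-\alpha}$&list is reordered
\end{tabular}
\end{center}

For $k\le2\log m$ we have $\alpha=\delta/2$, which exceeds the $1/k$ of~\eqref{eq:old}
as soon as $k>2/\delta$. Below this constant dimension, \cref{thm:main} saves space but
does not improve the query bound. For $k>2\log m$ we have
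$\alpha\log m\ge\delta\log^2m/(k\log k)$. In both cases $m^\alpha\ge k^2$ holds once
$m\ge2^{\beta\sqrt k\log k}$, for a suitable constant $\beta$. From that size on, a query
takes time $O(m)$, against $O(km)$ for a list.

\section{Conclusion}
In dimension $O(\log m)$, a reordered list with a polynomially sublinear index answers
membership deterministically in polynomially sublinear time. The result is asymptotic.
Our proof yields a very small $\delta$, and we have not implemented the structure.

Two questions remain. Can the saving $1/(c\log c)$ be increased while the total space
stays $O(km)$? And can a structure with our query time be built in time
$km(\log m)^{O(1)}$?

\end{document}
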